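\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{THEOREM}
\newtheorem{proposition}{PROPOSITION}
\newtheorem{lemma}{LEMMA}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O_p}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title[Covariate effects without block recovery]{Inference on covariate effects in stochastic blockmodels without recovering the blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two people may be linked because they share an observed trait or because they belong to the same unobserved group. Mele, Hao, Cape and Priebe proved a central limit theorem for the effect of a discrete covariate in a stochastic blockmodel whose average degree grows faster than $\sqrt n$. We construct a polynomial-time estimator that is asymptotically normal, with no bias term and with consistent standard errors, as soon as the average degree exceeds a constant. The covariates may be continuous or dyadic, the block labels are fixed parameters, and the number of blocks is unknown. The differences between blocks may also shrink, provided a signal-to-noise ratio stays above a constant. When this ratio diverges, however slowly, the estimator attains the information bound of the model with observed blocks. We show that divergence is necessary for this efficiency, and that in sparse networks no estimator achieves the same rate when the ratio is a small constant.
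\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
People of similar age, gender or income tend to be linked in social networks. Part of this pattern may come from unobserved groups that are correlated with those traits. The stochastic blockmodel (SBM) with covariates separates the two explanations, and its coefficient $\beta$ measures homophily net of the groups. The usual route to inference on $\beta$ is to recover the block of every node and then treat the blocks as observed. This requires a great deal of information per node. When degrees are bounded, every method misclassifies a positive fraction of the nodes \citep{ZZ}, and even a vanishing fraction of errors can move an estimate by many standard errors.

Our starting point is the central limit theorem of \citet[Theorems 1 and 2]{MHCP}. They write a $K$-block model with a binary covariate as a $2K$-block model and apply the spectral theory of \citet{TCP}. With link probabilities of order $\rho_n$, their estimator is asymptotically normal at rate $n\sqrt{\rho_n}$ after subtraction of a bias of order up to $1/(n\rho_n)$. They require discrete covariates, known $K$, a fixed block matrix, and $n\rho_n/\sqrt n\to\infty$. They leave continuous covariates open.

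Other results reach smaller degrees. For discrete covariates, the likelihood theory of \citet{BCCZ} applies when $n\rho_n/\log n\to\infty$, and \citet{HNS} recover the blocks exactly at polylogarithmic degree. \citet{MSZ} allow continuous covariates in a logistic model with latent communities. Their inference follows exact recovery, at degree of order at least $\log n$. \citet{HF} obtain a normal limit in much sparser Poisson networks with a log link, but their pairwise covariates are i.i.d.\ and unrelated to the blocks, so there is no confounding to remove. \citet{KL} give nonparametric error bounds. In a grouped panel model, \citet{DO} show that the parametric rate can survive some misclassification.

\subsection{Overview of the contributions}
Let $\lambda_n$ be the range of the block effects, and call $s_n=n\rho_n\lambda_n^2$ the signal-to-noise ratio. For a fixed block matrix, $s_n$ is proportional to the average degree.

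First, Theorem~\ref{thm:main} gives a centered, studentized normal limit at rate $n\sqrt{\rho_n}$ whenever $s_n$ exceeds a constant. It covers bounded degrees, and also dense networks whose blocks differ by order $n^{-1/2}$. It holds conditionally on the labels and the covariates, so their joint distribution is never modeled. Second, when $s_n\to\infty$ the variance is that of the maximum likelihood estimator with observed blocks. Third, Theorem~\ref{thm:lower} shows that neither condition on $s_n$ can be dropped. Fourth, Proposition~\ref{prop:iid} verifies our identification condition for discrete, continuous and mixed nodal covariates. We know of no earlier limit theorem for $\beta$ that allows general confounded covariates when the blocks cannot be recovered.

The construction draws on several known ideas. Replacing a mismeasured regressor by an unbiased expression is the corrected score method \citep{Nak}. Moment conditions that are valid for all values of the fixed effects are the subject of functional differencing and orthogonalization \citep{Bon,BD,BJW}. The error-reducing cubic that we use goes back to \citet{vN} and \citet{McW}, and random splitting of a network is standard \citep{ABH}. Our preliminary estimator combines Grothendieck's inequality, as used by \citet{GV}, with enumeration in a low-dimensional space \citep{FK,Kol}. The cumulant bound is in the spirit of \citet{Fer}, and the first lower bound adapts the second moment argument of \citet{MNS}. What is new is a system of unbiased label surrogates that can be solved for all nodes at once, and the proof that their feedback on one another is negligible.

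\section{Background and methodology}

\subsection{Stochastic blockmodels with covariates}
Node $i\in[n]$ belongs to an unobserved block $\tau_i\in[K]$. Each pair has observed covariates $x_{ij}=x_{ji}\in\mathbb R^p$, with $p$ fixed. The links $A_{ij}=A_{ji}$, $i<j$, are independent, and
\begin{equation}\label{eq:model}
A_{ij}\sim \mathrm{Bernoulli}(P_{ij}),\qquad P_{ij}=\rho_n h(\eta_{ij}),\qquad
\eta_{ij}=B_{\tau_i\tau_j}+x_{ij}^T\beta .
\end{equation}
The matrix $B$ is symmetric. The scale $\rho_n\in(0,1]$ and the link $h$ are known, with $h\in C^2(\mathbb R)$ and $h'>0$. The identity, logistic, probit and exponential links all qualify. The model of \citet{MHCP} has $x_{ij}=\one\{Z_i=Z_j\}$.

Write $\theta=(\beta,(B_{k\ell})_{k\le\ell})$ and $\eta_{ij}=D_{ij}^T\theta$, where $D_{ij}$ stacks $x_{ij}$ and the indicators of the unordered pair $\{\tau_i,\tau_j\}$. The \emph{contrast} is $\lambda_n=\max B_{k\ell}-\min B_{k\ell}$. For arrays indexed by pairs, put $\langle G,G'\rangle=n^{-2}\sum_{i\ne j}G_{ij}G'_{ij}$, with norm $\|G\|$. A \emph{$k$-block array} is one of the form $B'_\sigma=(B'_{\sigma_i\sigma_j})$, with $\sigma\in[k]^n$ and $B'$ symmetric. We use $|\cdot|$ for the Euclidean norm, and sums over $j$ omit $j=i$.

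\subsection{Overview of the method with two blocks}
Suppose for a moment that $\theta$ and the labels of all nodes other than $i$ are known. A weighted count of the links of $i$, suitably centered and scaled, is then unbiased for $\one\{\tau_i=1\}$ and has standard deviation of order $s_n^{-1/2}$. Three disjoint sets of pairs give three independent counts $u_1,u_2,u_3$. We combine them with
\[
\maj(u_1,u_2,u_3)=u_1u_2+u_1u_3+u_2u_3-2u_1u_2u_3 .
\]
This polynomial is affine in each argument and equals $0$ at $(0,0,0)$ and $1$ at $(1,1,1)$, so the result is still unbiased. Its gradient vanishes at both points. The noise therefore falls to order $1/s_n$, and errors in the centering and scaling affect the mean only at second order.

The last property lets us drop the supposition. We use the surrogates of the other nodes in place of their labels and iterate. The surrogates can leave $[0,1]$, and we do not round them, because rounding would restore the bias.

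\subsection{The estimator}
The inputs are an integer $R$ that bounds $K$ and the other constants in Section~\ref{sec:theory}, and a tuning parameter $\eps=\eps_n\in(0,1)$.

\begin{enumerate}
\item Give each pair an independent fold $F_{ij}=F_{ji}$. It equals $0$ with probability $\eps$ and is otherwise uniform on $[R]\times[3]$.

\item From the links in fold $0$, compute $\widehat K$ and a pilot $(\tilde\tau,\tilde\theta)$ by the approximate least squares procedure of Appendix~\ref{app:pilot}. A tilde denotes a quantity evaluated at the pilot.

\item For $\vartheta=(\beta',B')$, let $M_{ij}(\vartheta)$ be the matrix with entries $h(B'_{k\ell}+x_{ij}^T\beta')$. Let $v=(v_1,\dots,v_n)$, where each $v_i\in\mathbb R^{\widehat K}$ has entries summing to one. For $k\ne\ell$ and $r\in[3]$, define
\begin{align*}
w_{ij}^{k\ell r}&=\one\{F_{ij}=(\ell,r)\}\,\sign(\tilde B_{k\tilde\tau_j}-\tilde B_{\ell\tilde\tau_j}),\\
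u_i^{k\ell r}&=\frac{\sum_j w_{ij}^{k\ell r}\{A_{ij}/\rho_n-[M_{ij}(\vartheta)v_j]_\ell\}}
{\sum_j w_{ij}^{k\ell r}\{[M_{ij}(\vartheta)v_j]_k-[M_{ij}(\vartheta)v_j]_\ell\}} .
\end{align*}
The surrogate $\Phi_i(v,\vartheta)\in\mathbb R^{\widehat K}$ has coordinates
\[
\Phi_{ik}=\prod_{\ell\ne k}\maj(u_i^{k\ell1},u_i^{k\ell2},u_i^{k\ell3}),\qquad k<\widehat K,
\]
and its last coordinate makes the sum equal to one.

\item Let $\omega(u)=h'(u)/\max\{h(u)(1-\rho_nh(u)),1/R\}$ and $\psi_{ij}=\one\{F_{ij}\neq0\}\omega(\tilde\eta_{ij})\tilde D_{ij}$. Put
\[
U(v,\vartheta)=\frac1{n^2}\sum_{i<j}\psi_{ij}\{A_{ij}/\rho_n-v_i^TM_{ij}(\vartheta)v_j\},
\qquad J(v,\vartheta)=-\frac{\partial U}{\partial\vartheta^T}.
\]
Start from $\tilde\theta$ and the indicator vectors of $\tilde\tau$, and let $\tilde J$ be the value of $J$ there. Repeat the two updates
\[
v\leftarrow\Phi(v,\vartheta),\qquad \vartheta\leftarrow\vartheta+\tilde J^{-1}U(v,\vartheta)
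\]
in this order $\lceil3\log_2n\rceil$ times. Call the result $(\hat v,\hat\theta)$, and let $\hat\beta$ be the first $p$ coordinates of $\hat\theta$.

\item Put $\hat P_{ij}=\rho_n\hat v_i^TM_{ij}(\hat\theta)\hat v_j$, $\hat\Psi_i=n^{-1}\sum_j\psi_{ij}(M_{ij}(\hat\theta)\hat v_j)^T$ and $\Omega(v_i)=v_iv_i^T-\diag(v_i)$. Let
\begin{equation}\label{eq:Vhat}
\hat V=\frac1{n^2\rho_n}\sum_{i<j}\psi_{ij}\psi_{ij}^T(A_{ij}-\hat P_{ij}^2)
+\rho_n\sum_i\hat\Psi_i\,\Omega(\hat v_i)\,\hat\Psi_i^T .
\end{equation}
With $\hat J=J(\hat v,\hat\theta)$, let $\hat\Sigma$ be the leading $p\times p$ block of $\hat J^{-1}\hat V\hat J^{-T}$.
\end{enumerate}
If an operation is undefined, the output is arbitrary. The second term of \eqref{eq:Vhat} measures the cost of not observing the blocks.

\section{Asymptotic theory}\label{sec:theory}

The quantities $K,\tau,x,\theta$ are nonrandom and may change with $n$. We assume the following for all large $n$.
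\begin{itemize}
\item[(A1)] $2\le K\le R$, the entries of $\theta$ and $x_{ij}$ lie in $[-R,R]$, and $h(\eta_{ij})(1-P_{ij})\ge1/R$.
\item[(A2)] Every block has at least $n/R$ nodes, and any two rows of $B$ differ by at least $\lambda_n/R>0$ in some entry.
\item[(A3)] $\|B_\tau+x^Tb-G\|\ge\min\{|b|,\lambda_n\}/R$ for every $b\in\mathbb R^p$ and every $K$-block array $G$.
\end{itemize}
Condition (A3) says that a change in $\beta$ cannot be offset by changing the blocks. No condition is placed on the rank or the signature of $B$.

If $\tau$ were observed, the Fisher information for $\theta$ would be $n^2\rho_n\mathcal I_n$, where
\[
\mathcal I_n=\frac1{n^2}\sum_{i<j}\omega(\eta_{ij})h'(\eta_{ij})D_{ij}D_{ij}^T .
\]
Let $\Sigma_n^*$ be the leading $p\times p$ block of $\mathcal I_n^{-1}$.

\subsection{Main theoretical result}

\begin{theorem}\label{thm:main}\textbf{Central limit theorem without block recovery}\\
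There are constants $\eps_0,C>0$, depending only on $h,p,R$, with the following property. Suppose that (A1)--(A3) hold and that, for all large $n$,
\begin{equation}\label{eq:tuning}
\min\{s_n,\log n\}^{-1/3}\le\eps_n\le\eps_0 .
\end{equation}
Then the estimator is computable in polynomial time, $\Prob(\widehat K=K)\to1$, and
\[
n\sqrt{\rho_n}\;\hat\Sigma^{-1/2}(\hat\beta-\beta)\overset d\longrightarrow N(0,I_p).
\]
Moreover, $\Prob(|\hat\Sigma-\Sigma_n^*|\le C\sqrt{\eps_n})\to1$.
\end{theorem}
\begin{proof} The proof is in Appendix~\ref{app:main}. \end{proof}

The choice $\eps_n=\eps_0$ gives valid confidence sets whenever $s_n\ge\eps_0^{-3}$, without knowledge of $\lambda_n$. If $s_n\to\infty$ and $\eps_n\to0$ slowly enough, the estimator attains the bound $\Sigma_n^*$. Since the sequence of models is arbitrary, these conclusions are uniform over the models that satisfy the assumptions.

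\subsection{Sparsity and weak blocks}
Both requirements on $s_n$ are needed even with two blocks and one binary covariate.

\begin{theorem}\label{thm:lower}\textbf{Necessity of the conditions on $s_n$}\\
Let $h$ be logistic, $K=2$, and $x_{ij}=\one\{Z_i=Z_j\}$ with $Z_i\in\{0,1\}$. Fix a sufficiently large $R$ and sequences $\rho_n,\lambda_n\in(0,1]$. Consider the models with scale $\rho_n$ that satisfy (A1)--(A3).
\begin{itemize}
\item[(a)] Suppose $n\rho_n\lambda_n^2\le1$. There is an absolute $c>0$ such that, for all large $n$ and every estimator $\check\beta$, some model with contrast $\lambda_n$ or $\lambda_n/2$ has
\[
\Prob(|\check\beta-\beta|\ge c\lambda_n^2)\ge1/4 .
\]
\item[(b)] Suppose $n\rho_n\lambda_n^2=s$ for a constant $s>0$. No estimator satisfies
\[
n\sqrt{\rho_n/\Sigma_n^*}\,(\check\beta-\beta)\overset d\longrightarrow N(0,1)
\]
along all sequences of models with contrast $(1+o(1))\lambda_n$.
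\end{itemize}
\end{theorem}
\begin{proof} The proof is in Appendix~\ref{app:lower}. \end{proof}

With $\lambda_n=1$ and $\rho_n=1/n$, part (a) rules out consistency. With $s_n=1$ it forces an error of order $1/(n\rho_n)$, which rules out the rate $n\sqrt{\rho_n}$ whenever $\rho_n\to0$. For sparse networks the threshold in Theorem~\ref{thm:main} is thus optimal up to its constant. Part (b) applies at every density.

\subsection{Continuous covariates and differential homophily}

\begin{proposition}\label{prop:iid}
Let $(\tau_i,Z_i)$ be i.i.d.\ from a fixed law, with $Z_i$ in a Euclidean space and $\Prob(\tau_i=k\mid Z_i)>0$ almost surely for every $k\in[K]$. Let $x_{ij}=f(Z_i,Z_j)$, where $f$ is bounded, measurable and symmetric and $\operatorname{Var}f(Z_1,Z_2)$ is nonsingular. Suppose that any two rows of $B$ differ by at least $c_0\lambda_n>0$ in some entry, with $c_0$ fixed. Then there is a nonrandom $R$ such that, almost surely, (A2) and (A3) hold for all large $n$.
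\end{proposition}
\begin{proof} The proof is in Appendix~\ref{app:iid}. \end{proof}

Under (A1), Theorem~\ref{thm:main} then applies after conditioning on $(\tau,Z)$. This includes the binary, multiple-covariate and differential homophily models of \citet{MHCP}. It also includes $\beta=0$, where their $2K$ blocks coincide in pairs. For a bounded continuous trait one may take $f(z,z')=|z-z'|$, and no smoothness is required of $z\mapsto\Prob(\tau_i=k\mid Z_i=z)$.

\subsection{Practical details}
Each update costs $O(n^2)$ operations. The pilot in the appendix is designed to give a guarantee under (A1)--(A3) alone. Its running time has an exponent that depends on $p$ and $R$, and it is not meant for practical use. Any other pilot that uses only the links in fold $0$ and satisfies the conclusion of Lemma~\ref{lem:pilot} may replace it. Running times count arithmetic operations and evaluations of $h$ and $h'$; convex programs and eigendecompositions are needed only to inverse-polynomial accuracy. We have not optimized $\eps_0$, and we report no simulations.

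\section{Conclusion}
Inference on covariate effects in a blockmodel does not require recovering the blocks. A large constant signal-to-noise ratio suffices for a centered normal limit, and a diverging one removes the whole cost of the unobserved labels. Three questions remain open here: the best constant in the threshold, the smallest variance when $s_n$ is bounded, and the extension to node-specific degree effects.

\begin{thebibliography}{99}\small
\bibitem[Abbe et al.(2016)]{ABH} Abbe, E., A. Bandeira and G. Hall (2016). Exact recovery in the stochastic block model. \emph{IEEE Trans. Inform. Theory} 62, 471--487.
\bibitem[Bickel et al.(2013)]{BCCZ} Bickel, P., D. Choi, X. Chang and H. Zhang (2013). Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. \emph{Ann. Statist.} 41, 1922--1943.
\bibitem[Bonhomme(2012)]{Bon} Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.
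\bibitem[Bonhomme and Dano(2023)]{BD} Bonhomme, S. and K. Dano (2023). Functional differencing in networks. arXiv:2307.11484.
\bibitem[Bonhomme et al.(2026)]{BJW} Bonhomme, S., K. Jochmans and M. Weidner (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.
\bibitem[Dzemski and Okui(2020)]{DO} Dzemski, A. and R. Okui (2020). Convergence rate of estimators of clustered panel models with misclassification. arXiv:2008.04708.
\bibitem[F\'eray(2018)]{Fer} F\'eray, V. (2018). Weighted dependency graphs. \emph{Electron. J. Probab.} 23.
\bibitem[Frieze and Kannan(1999)]{FK} Frieze, A. and R. Kannan (1999). Quick approximation to matrices and applications. \emph{Combinatorica} 19, 175--220.
\bibitem[Gu\'edon and Vershynin(2016)]{GV} Gu\'edon, O. and R. Vershynin (2016). Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields} 165, 1025--1049.
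\bibitem[Hehir et al.(2022)]{HNS} Hehir, J., X. Niu and A. Slavkovic (2022). Perfect spectral clustering with discrete covariates. arXiv:2205.08047.
\bibitem[Hoeffding(1963)]{Hoe} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\bibitem[Huang and Feng(2018)]{HF} Huang, S. and Y. Feng (2018). Pairwise covariates-adjusted block model for community detection. arXiv:1807.03469.
\bibitem[Kitamura and Laage(2024)]{KL} Kitamura, Y. and L. Laage (2024). Estimating stochastic block models in the presence of covariates. arXiv:2402.16322.
\bibitem[Kolla(2011)]{Kol} Kolla, A. (2011). Spectral algorithms for unique games. \emph{Comput. Complexity} 20, 177--206.
\bibitem[Ma et al.(2021)]{MSZ} Ma, S., L. Su and Y. Zhang (2021). Detecting latent communities in network formation models. arXiv:2005.03226.
\bibitem[McWeeny(1960)]{McW} McWeeny, R. (1960). Some recent advances in density matrix theory. \emph{Rev. Modern Phys.} 32, 335--369.
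\bibitem[Mele et al.(2019)]{MHCP} Mele, A., L. Hao, J. Cape and C. E. Priebe (2019). Spectral estimation of large stochastic blockmodels with discrete nodal covariates. arXiv:1908.06438.
\bibitem[Mossel et al.(2015)]{MNS} Mossel, E., J. Neeman and A. Sly (2015). Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} 162, 431--461.
\bibitem[Nakamura(1990)]{Nak} Nakamura, T. (1990). Corrected score function for errors-in-variables models. \emph{Biometrika} 77, 127--137.
\bibitem[Tang et al.(2017)]{TCP} Tang, M., J. Cape and C. E. Priebe (2017). Asymptotically efficient estimators for stochastic blockmodels: the naive MLE, the rank-constrained MLE, and the spectral. arXiv:1710.10936.
\bibitem[van der Vaart(1998)]{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[von Neumann(1956)]{vN} von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}, 43--98. Princeton University Press.
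\bibitem[Zhang and Zhou(2016)]{ZZ} Zhang, A. Y. and H. H. Zhou (2016). Minimax rates of community detection in stochastic block models. \emph{Ann. Statist.} 44, 2252--2280.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Proofs}

We drop the subscript $n$. In Sections \ref{app:pilot}--\ref{app:main}, the constants $c,C>0$ depend only on $h,p,R$, and $\eps_0$ is small relative to them. ``With high probability'' means with probability tending to one. Let $m_{ij}=h(\eta_{ij})$, and let $e_i\in\mathbb R^K$ be the indicator vector of $\tau_i$. By (A1) and \eqref{eq:tuning},
\[
\eps^{-3}\le s\le Cn,\qquad n^{-1/2}\le\eps\lambda,\qquad \lambda\le C .
\]
Using the labels $\tau$ in (A3) and rescaling gives $\|x^Tb+B'_\tau\|\ge|b|/R$ for all $b$ and all symmetric $B'$. By (A2), $\|B'_\tau\|\ge c|B'|$. Hence $\|x^Tb+B'_\tau\|\ge c(|b|+|B'|)$, and the eigenvalues of $\mathcal I$ lie in $[c,C]$.

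\subsection{The pilot}\label{app:pilot}
Call rows $i,i'$ of an array $G$ \emph{$u$-separated} if $n^{-1}\sum_{j\ne i,i'}(G_{ij}-G_{i'j})^2\ge u^2$.

\begin{lemma}\label{lem:rows}
Consider disjoint sets of nodes such that rows of $G$ from different sets are $u$-separated. For any block array $B'_\sigma$, one can delete at most $4n\|G-B'_\sigma\|^2/u^2$ nodes so that no label of $\sigma$ occurs in two sets. In particular, if there are $k+1$ sets, each of size at least $\pi n$, then $G$ is at distance at least $u\sqrt\pi/2$ from every $k$-block array.
\end{lemma}
\begin{proof}
Delete each $i$ with $n^{-1}\sum_j(G_{ij}-B'_{\sigma_i\sigma_j})^2\ge u^2/4$. By the triangle inequality, two remaining nodes with the same label are not $u$-separated. With $k$ labels and $k+1$ sets, some set must be deleted entirely.
\end{proof}

We now define the pilot. Put $Y_{ij}=A_{ij}\one\{F_{ij}=0\}/(\eps\rho)$, so that $\E Y=m$. For a labeling $\sigma$ and a parameter $\vartheta$, let $m(\sigma,\vartheta)_{ij}=M_{ij}(\vartheta)_{\sigma_i\sigma_j}$ and
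\[
Q(\sigma,\vartheta)=\|m(\sigma,\vartheta)\|^2-2\langle Y,m(\sigma,\vartheta)\rangle .
\]
Consider every $k\le R$ and every $k$-block parameter $\vartheta=(\beta',B')$ whose entries are multiples of $1/n$ in $[-R,R]$. For such a grid point, put $\lambda'=\max B'-\min B'+1/n$. Let $W$ be the symmetric $nk\times nk$ matrix with zero diagonal blocks and
\[
W_{i\ell,j\ell'}=(M_{ij,\ell\ell'}-M_{ij,11})(M_{ij,\ell\ell'}+M_{ij,11}-2Y_{ij})/\lambda'^2 ,
\]
where $M_{ij}=M_{ij}(\vartheta)$. A \emph{fractional labeling} $y\in\mathbb R^{nk}$ consists of $n$ probability vectors $y_i$. If $y$ encodes $\sigma$, then $Q(\sigma,\vartheta)=\lambda'^2y^TWy/n^2$ plus a term that does not depend on $\sigma$. Each grid point produces one labeling as follows.
\begin{itemize}
\item[(i)] Minimize $\tr\Theta$ over diagonal $\Theta$ and symmetric $\bar W$ with entries in $[-C_0,C_0]$, subject to $-\Theta\preceq W-\bar W\preceq\Theta$. The constant $C_0=C_0(h,p,R)$ is fixed in Step 3 below.
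\item[(ii)] Take the eigenvectors of $\bar W$ whose eigenvalues exceed $\eps n$ in absolute value. The coordinates of $y/\sqrt n$ along them lie in $[-1,1]$. Divide this box into cubes of side $\eps^2$. By linear programming, find one fractional labeling in each cube that contains any.
\item[(iii)] Keep the one with the smallest $y^TWy$. This function is affine in each $y_i$, so the nodes can be rounded one at a time without increasing it.
\end{itemize}
Since $\bar W$ has Frobenius norm at most $Cn$, step (ii) uses at most $C\eps^{-2}$ eigenvectors. By \eqref{eq:tuning}, there are at most $\exp\{C\eps^{-2}\log(1/\eps)\}=n^{o(1)}$ cubes. The whole search therefore takes polynomial time.

Let $Q_k$ be the smallest value of $Q$ among the outputs with at most $k$ blocks. Let $\widehat K$ be the least $k$ with $Q_k-Q_R\le\sqrt\eps\,(Q_1-Q_R)$, and let $(\tilde\tau,\tilde\theta)$ attain $Q_{\widehat K}$.

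\begin{lemma}\label{lem:pilot}
With high probability, $\widehat K=K$ and, after renaming the true blocks,
\[
\#\{i:\tilde\tau_i\ne\tau_i\}\le C\eps n,\qquad|\tilde\theta-\theta|\le C\sqrt\eps\,\lambda .
\]
\end{lemma}
\begin{proof}
\textbf{STEP 1: a good fit determines the parameters.}
Suppose a candidate with $k\le K$ blocks has $\|m(\sigma,\vartheta)-m\|\le u\lambda$, where $u$ is at most a small constant $u_0$. Since $h'\ge c$ on the relevant compact interval,
\[
\|B_\tau+x^T(\beta-\beta')-B'_\sigma\|\le Cu\lambda .
\]
Then (A3) gives $|\beta'-\beta|\le Cu\lambda$, and so $\|B_\tau-B'_\sigma\|\le Cu\lambda$. By (A2), rows of $B_\tau$ from different blocks are $c\lambda$-separated. Lemma~\ref{lem:rows} deletes at most $Cu^2n$ nodes, leaving at least half of each block, after which different blocks use different labels. Thus $k=K$ and, after renaming, $\sigma=\tau$ on the remaining nodes. Restricting the norm to those nodes gives $|B'-B|\le Cu\lambda$.

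\smallskip\noindent\textbf{STEP 2: concentration.}
The variables $Y_{ij}-m_{ij}$, $i<j$, are independent, and their absolute values and variances are at most $C/(\eps\rho)$. Also $(n\eps\rho)^{-1}\le\eps^2\lambda^2$. For a fixed array $G$ and any constant $L$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
|\langle Y-m,G\rangle|\le C_L\bigl(\eps\lambda\|G\|+\eps^2\lambda^2\max|G_{ij}|\bigr)
\end{equation}
with probability at least $1-2e^{-Ln}$. Put $Q_0=Q(\tau,\theta)$ and $G=m(\sigma,\vartheta)-m$, so that $Q(\sigma,\vartheta)-Q_0=\|G\|^2-2\langle Y-m,G\rangle$. There are at most $R^nn^C$ choices of a labeling and a grid point. With high probability, all of them satisfy
\begin{equation}\label{eq:Q}
\tfrac12\|G\|^2-C\eps^2\lambda^2\le Q(\sigma,\vartheta)-Q_0\le\tfrac32\|G\|^2+C\eps^2\lambda^2 .
\end{equation}

\smallskip\noindent\textbf{STEP 3: the search succeeds near the truth.}
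Let $\vartheta^\circ$ be the $K$-block grid point nearest to $\theta$. There $\lambda\le\lambda'\le3\lambda$, and all entries of $M_{ij}(\vartheta^\circ)$ are within $C\lambda'$ of $m_{ij}$. The entries of $\E W$ are thus bounded by a constant, which we take as $C_0$.

For sign vectors $y,y'$, we have $y^T(W-\E W)y'=n^2\langle Y-m,G\rangle$ for an array with $\max|G_{ij}|\le C/\lambda$. By \eqref{eq:bern} and a union bound, with high probability this is at most $C\eps n^2$ for all $y,y'$.

Grothendieck's inequality states that replacing signs by unit vectors increases the maximum of a bilinear form by a factor less than $2$. By semidefinite duality, every symmetric matrix $E$ therefore admits a diagonal $\Theta$ with $-\Theta\preceq E\preceq\Theta$ and $\tr\Theta\le2\max y^TEy'$, the maximum being over sign vectors. Applying this to $W-\E W$ shows that the solution of (i) has $\tr\Theta\le C\eps n^2$. Hence $|y^T(W-\bar W)y|\le C\eps n^2$ for all fractional labelings.

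The cubes in (ii) have diameter at most $C\eps$, so $y^T\bar Wy$ varies by at most $C\eps n^2$ over the fractional labelings in one cube. One cube contains the true labeling. The output $\sigma$ at $\vartheta^\circ$ therefore satisfies
\[
Q(\sigma,\vartheta^\circ)\le Q(\tau,\vartheta^\circ)+C\eps\lambda^2\le Q_0+C\eps\lambda^2 ,
\]
where the last inequality uses \eqref{eq:Q} and $1/n\le\eps\lambda$.

\smallskip\noindent\textbf{STEP 4: the number of blocks.}
Step 3 and \eqref{eq:Q} give $|Q_k-Q_0|\le C\eps\lambda^2$ for $k\ge K$. Step 1 and \eqref{eq:Q} give $Q_k-Q_0\ge c\lambda^2$ for $k<K$. The one-block grid point nearest to $(\beta,B_{11})$ gives $Q_1-Q_0\le C\lambda^2$. So $Q_1-Q_R$ has exact order $\lambda^2$, and $\widehat K=K$ when $\eps_0$ is small. Finally, \eqref{eq:Q} gives $\|m(\tilde\tau,\tilde\theta)-m\|\le C\sqrt\eps\lambda$, and Step 1 applies.
\end{proof}

\subsection{Polynomials in the links of one node}
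Condition on the folds and on the links in fold $0$. The other links remain independent with their original laws. Put
\[
N_{ij}=\one\{F_{ij}\neq0\}\frac{A_{ij}-P_{ij}}{n\rho\lambda},\qquad a=(ns)^{-1/2}.
\]
Then $\E N_{ij}=0$, $|N_{ij}|\le C/s$ and $\E N_{ij}^2\le C/(ns)$. Consequently
\begin{equation}\label{eq:mom}
|\E N_{ij}^k|\le C_k\,n^{-1}s^{1-k},\qquad k\ge1 .
\end{equation}
A \emph{star array} is a family $X_i=\sum_Hc_{iH}\prod_{j\in H}N_{ij}$, $i\in[n]$. Here $H$ ranges over the nonempty subsets of $[n]\setminus\{i\}$ of size at most $3K$, and the coefficients are nonrandom and bounded by $C$. We use the same name for vectors and matrices with such entries.

\begin{lemma}\label{lem:star}
For star arrays $X^1,\dots,X^q$ with $q\ge2$, the joint cumulants satisfy
\begin{equation}\label{eq:cum}
\sum_{i_1,\dots,i_q}|\kappa(X^1_{i_1},\dots,X^q_{i_q})|\le C_q\,ns^{1-q}.
\end{equation}
In particular, for bounded nonrandom weights $c_i$ and $c_{ij}$,
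\begin{equation}\label{eq:forms}
\E\Bigl(\frac1n\sum_ic_iX^1_i\Bigr)^2\le Ca^2,\qquad
\E\Bigl(\frac1{n^2}\sum_{i,j}c_{ij}X^1_iX^2_j\Bigr)^2\le Ca^4 .
\end{equation}
\end{lemma}
\begin{proof}
Expand the cumulants by multilinearity. Each term is indexed by $q$ stars in the complete graph. It vanishes if the stars split into two groups with no common edge. Otherwise, the stars can be ordered so that each one after the first shares an edge with an earlier one. If their union has $\nu$ edges, it is then connected and has at most $\nu+1$ vertices. The number of edges counted with multiplicity is $\mu\ge\nu+q-1$. There are at most $C_qn^{\nu+1}$ such terms.

A cumulant is a fixed linear combination of products of moments, and these products factor over edges. By \eqref{eq:mom}, an edge of multiplicity $k$ that is spread over $b\ge1$ moments contributes at most $C_qn^{-b}s^{b-k}\le C_qn^{-1}s^{1-k}$, because $s\le Cn$. Each term is thus at most $C_qn^{-\nu}s^{\nu-\mu}\le C_qn^{-\nu}s^{1-q}$. Summing over $\nu\le3Kq$ proves \eqref{eq:cum}.

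The first bound in \eqref{eq:forms} is the case $q=2$. A fourth moment of centered variables is a fourth cumulant plus three products of covariances. The second expectation is therefore at most $Cn^{-4}\{ns^{-3}+(n/s)^2\}\le Ca^4$.
\end{proof}

For arrays indexed by nodes, put $\|y\|_q=(n^{-1}\sum_i|y_i|^q)^{1/q}$. An \emph{averaging operator} is a map $(\mathcal Gy)_i=n^{-1}\sum_jG_{ij}y_j$ with bounded nonrandom matrices $G_{ij}$. For any array $y$ and any star array $X$,
\begin{equation}\label{eq:avg}
\max_i|(\mathcal Gy)_i|\le C\|y\|_1,\qquad\|\mathcal GX\|_2=O_p(a),
\end{equation}
where the second bound follows from \eqref{eq:forms}. We write $\Ot$ for $O_p$ up to a fixed power of $\log n$.

\subsection{Proof of THEOREM \ref{thm:main}}\label{app:main}\ \par

\smallskip\noindent\textbf{STEP 1: condition on the pilot and rescale.}
Let $\mathcal E$ be the event on which the following hold:
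\begin{itemize}
\item the conclusions of Lemma~\ref{lem:pilot};
\item fold $0$ contains at most $\eps n^2$ pairs;
\item for every node $i$, block $k$ and nonzero fold, at least $cn$ nodes $j$ in block $k$ have $F_{ij}$ equal to that fold.
\end{itemize}
By that lemma and Hoeffding's inequality, $\Prob(\mathcal E)\to1$. We argue conditionally on the folds and the links in fold $0$, along an arbitrary sequence of outcomes in $\mathcal E$. Convergence along every such sequence implies the unconditional statements. By passing to subsequences we may take $K$ fixed. The weights $w$ and $\psi$ are now bounded and nonrandom.

Write $\vartheta=\theta+\lambda t$ and
\[
\bar M_{ij}(t)=\{M_{ij}(\theta+\lambda t)-m_{ij}\one\one^T\}/\lambda .
\]
For $|t|\le1$, this matrix and its first two derivatives are bounded, and $e_i^T\bar M_{ij}(0)e_j=0$. Give $z=(v,t)$ the norm $\max\{\|v\|_1,|t|\}$. Put $\delta=\eps^{1/4}$ and $z^0=(e,0)$, and let
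\[
\mathcal B=\{z:\|z-z^0\|\le\delta,\ \one^Tv_i=1\text{ for all }i\}.
\]
The pilot is within $C\delta^2$ of $z^0$, so it lies in $\mathcal B$. Define
\[
\xi_i^{k\ell r}=\sum_jw_{ij}^{k\ell r}N_{ij},\qquad g_i^{k\ell r}(z)=\frac1n\sum_jw_{ij}^{k\ell r}\bar M_{ij}(t)v_j\in\mathbb R^K ,
\]
and collect them in vectors $\xi_i$ and $g_i(z)$. Since $\one^Tv_j=1$, suppressing the superscripts on the right,
\begin{equation}\label{eq:u}
u_i^{k\ell r}=\frac{\xi_i-[g_i(z)]_\ell}{[g_i(z)]_k-[g_i(z)]_\ell}.
\end{equation}

On $\mathcal B$ we have $\max_i|g_i(z)-g_i(z')|\le C\|z-z'\|$. At the pilot, every summand in the denominator of \eqref{eq:u} is nonnegative, by the choice of signs in $w$. Rows $k$ and $\ell$ of $\tilde B$ differ by at least $\lambda/(2R)$ in some column, and at least $cn-C\eps n$ nodes $j$ with $F_{ij}=(\ell,r)$ have that column as their pilot label. So the denominator is at least $c$ at the pilot, and at least $c/2$ throughout $\mathcal B$.

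It follows that $\Phi_i(z)=\phi(\xi_i,g_i(z))$, where $\phi(\xi,g)$ is a polynomial in $\xi$ of degree at most $3K$. Its coefficients are smooth on the compact convex set where $|g|\le C$ and the denominators are at least $c/2$.

Similarly, $U/\lambda=S-\Lambda_t(v,v)$, where
\[
S=\frac1n\sum_{i<j}\psi_{ij}N_{ij},\qquad
\Lambda_t(y,y')=\frac1{2n^2}\sum_{i\ne j}\psi_{ij}\,y_i^T\bar M_{ij}(t)y'_j .
\]
The form $\Lambda_t$ is symmetric, $\Lambda_0(e,e)=0$, and its $t$-derivative satisfies $\dot\Lambda_t(v,v)=J(v,\vartheta)$. The variable $S$ is the average of the star array $\frac12\sum_j\psi_{ij}N_{ij}$, so $S=O_p(a)$. Except on $C\eps n^2$ pairs, $\psi_{ij}=\omega(\eta_{ij})D_{ij}+O(\sqrt\eps)$. Hence
\begin{equation}\label{eq:info}
\tilde J,\quad J_0:=\dot\Lambda_0(e,e),\quad V_1:=\frac1{n^2\rho}\sum_{i<j}\psi_{ij}\psi_{ij}^TP_{ij}(1-P_{ij})
\quad\text{are all }\ \mathcal I+O(\sqrt\eps).
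\end{equation}

\smallskip\noindent\textbf{STEP 2: the surrogates at the truth.}
Put $g_i^0=g_i(z^0)$. Coordinate $\tau_i$ of each $g_i^{k\ell r}(z^0)$ is zero. At $(\xi,g)=(0,g_i^0)$, the ratio \eqref{eq:u} is therefore $1$ if $\tau_i=k$ and $0$ if $\tau_i=\ell$. If $\tau_i=k$, every factor of $\Phi_{ik}$ has value one and gradient zero. Otherwise, the factor $\ell=\tau_i$ has value zero and gradient zero. Thus
\begin{equation}\label{eq:flat}
\phi(0,g_i^0)=e_i,\qquad\nabla_{\xi,g}\,\phi(0,g_i^0)=0 .
\end{equation}
Define
\[
\zeta_i=\phi(\xi_i,g_i^0)-e_i,\qquad\Gamma_i=\nabla_g\phi(\xi_i,g_i^0),\qquad L_i=(1+|\xi_i|)^{3K}.
\]
Each monomial of $\phi$ in $\xi$ uses each fold at most once. By \eqref{eq:flat}, $\zeta$ and $\Gamma$ are therefore star arrays, and every monomial of $\zeta_i$ has at least two edges. The second derivatives of $\phi$ are at most $C(1+|\xi|)^{3K}$, so
\begin{equation}\label{eq:taylor}
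|\zeta_i|\le CL_i|\xi_i|^2,\qquad|\nabla_g\phi(\xi_i,g)|\le CL_i(|\xi_i|+|g-g_i^0|).
\end{equation}

Bernstein's inequality gives $\Prob(\sqrt s|\xi_i|>u)\le Ce^{-cu}$. In particular, $\E|\zeta_i|^2\le Cs^{-2}$. For each fixed integer $q$, with high probability,
\begin{equation}\label{eq:xi}
\max_i\sqrt s\,|\xi_i|\le C\log n,\qquad\frac1n\sum_i(s|\xi_i|^2)^q\le C_q .
\end{equation}
The first bound is a union bound. For the second, the summands for $i\ne j$ are independent given $N_{ij}$. Their conditional means are polynomials with bounded coefficients in $\sqrt sN_{ij}$, which is bounded and has variance $O(1/n)$. Their covariance is thus $O(1/n)$, and Chebyshev's inequality applies.

\smallskip\noindent\textbf{STEP 3: the iteration is a contraction.}
One round of updates is the map
\[
T(z)=\Bigl(\Phi(z),\ t+\tilde J^{-1}\{S-\Lambda_t(\Phi(z),\Phi(z))\}\Bigr).
\]
By \eqref{eq:taylor}, \eqref{eq:xi} and $s^{-1/2}\le\delta$, with high probability $\|\zeta\|_1\le C/s$ and
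\[
\|\Phi(z)-\Phi(z')\|_1\le C\delta\|z-z'\|\qquad\text{for all }z,z'\in\mathcal B .
\]
In particular, $\|\Phi(z)-e\|_1\le C\delta^2\le\delta$. On $\mathcal B$ we have $\dot\Lambda_t(v,v)=\tilde J+O(\delta)$. The map $(v,t)\mapsto t-\tilde J^{-1}\Lambda_t(v,v)$ is therefore $C$-Lipschitz in $v$ and $C\delta$-Lipschitz in $t$. It follows that $T$ is $C\delta$-Lipschitz on $\mathcal B$. Also, $\|T(z^0)-z^0\|\le C(\|\zeta\|_1+|S|)\le C\delta^2$ with high probability, because $a\le\delta^2/\sqrt n$.

For small $\eps_0$, then, $T$ maps $\mathcal B$ into itself and has Lipschitz constant at most $1/2$. The final iterate is within $O(n^{-3})$ of the unique fixed point in $\mathcal B$. This changes $t$ by $O(n^{-3})$ and each $v_i$ by $O(n^{-2})$, which is absorbed in all the bounds below. We therefore let $\hat z=(\hat v,\hat t)$ denote the fixed point. It satisfies
\[
\hat v=\Phi(\hat z),\qquad S=\Lambda_{\hat t}(\hat v,\hat v).
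\]

\smallskip\noindent\textbf{STEP 4: the feedback between surrogates is negligible.}
Put $v^*=e+\zeta$ and $z^*=(v^*,0)\in\mathcal B$. The map $v\mapsto g(v,0)$ is an averaging operator $\mathcal G$. By \eqref{eq:avg} and the Cauchy--Schwarz inequality,
\[
\|\Phi(z^*)-v^*\|_1\le C\|L\|_2\|\mathcal G\zeta\|_2=O_p(a).
\]
By \eqref{eq:forms}, $\Lambda_0(v^*,v^*)=2\Lambda_0(e,\zeta)+\Lambda_0(\zeta,\zeta)=O_p(a)$. Hence
\[
\|\hat z-z^*\|\le2\|T(z^*)-z^*\|=O_p(a).
\]
With $y=\hat v-v^*$, this says that $\|y\|_1$ and $|\hat t|$ are $O_p(a)$.

Let $\Delta_i=g_i(\hat z)-g_i^0$. Taylor's theorem gives, uniformly in $i$,
\begin{align}
\Delta_i&=(\mathcal G\zeta)_i+(\mathcal Gy)_i+\sum_b\hat t_b(\mathcal G_b\hat v)_i+O(|\hat t|^2),\label{eq:Delta}\\
y_i&=\Gamma_i\Delta_i+O(L_i|\Delta_i|^2),\label{eq:y}
\end{align}
where $\mathcal G_b$ is the averaging operator $v\mapsto\partial_{t_b}g(v,0)$. By \eqref{eq:avg}, $\|\Delta\|_2=O_p(a)$, and $\max_i|\Delta_i|\le C$. Combining \eqref{eq:y} with \eqref{eq:taylor} and \eqref{eq:xi}, we obtain
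\begin{equation}\label{eq:ybounds}
\|y\|_2=\Ot(a),\qquad\|y\|_1=\Ot(a/\sqrt s),\qquad\max_i|\hat v_i|=\Ot(1).
\end{equation}

Put $\Psi_i=n^{-1}\sum_j\psi_{ij}(\bar M_{ij}(0)e_j)^T$. We claim that
\begin{equation}\label{eq:feedback}
2\Lambda_0(e,y)=\frac1n\sum_i\Psi_iy_i=\Ot(a^2).
\end{equation}
By \eqref{eq:y}, it suffices to bound $n^{-1}\sum_i\Psi_i\Gamma_i\Delta_i$. Substitute \eqref{eq:Delta}. The first term gives a bilinear form in the star arrays $\Gamma$ and $\zeta$, which is $O_p(a^2)$ by \eqref{eq:forms}. For the next two terms, let $\mathcal G'$ be an averaging operator. Exchanging the sums and applying Cauchy--Schwarz and \eqref{eq:forms} gives
\[
\sup_{\|y'\|_2\le1}\Bigl|\frac1n\sum_i\Psi_i\Gamma_i(\mathcal G'y')_i\Bigr|
\le\Bigl(\frac1n\sum_j\Bigl|\frac1n\sum_i\Psi_i\Gamma_iG'_{ij}\Bigr|^2\Bigr)^{1/2}=O_p(a).
\]
These terms therefore contribute $O_p(a)(\|y\|_2+|\hat t|\,\|\hat v\|_2)=\Ot(a^2)$. The remainder in \eqref{eq:Delta} contributes $\Ot(a^2)$ as well. This proves \eqref{eq:feedback}.

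By \eqref{eq:forms}, \eqref{eq:avg} and \eqref{eq:ybounds}, the terms $\Lambda_0(\zeta,\zeta)$, $\Lambda_0(\zeta,y)$ and $\Lambda_0(y,y)$ are $\Ot(a^2)$. By \eqref{eq:forms} and $\|y\|_1=O_p(a)$, we also have $\dot\Lambda_0(\hat v,\hat v)=J_0+O_p(a)$. Expanding $S=\Lambda_{\hat t}(\hat v,\hat v)$ with $\hat v=e+\zeta+y$ now yields
\begin{equation}\label{eq:linear}
J_0\hat t=S-\frac1n\sum_i\Psi_i\zeta_i+\Ot(a^2).
\end{equation}

\smallskip\noindent\textbf{STEP 5: the normal limit.}
Distinct multilinear monomials in the $N_{ij}$ are orthogonal, and a star with at least two edges determines its center. The $\zeta_i$ are therefore uncorrelated with one another and with $S$. The centered vector $a^{-1}(S-n^{-1}\sum_i\Psi_i\zeta_i)$ has covariance $V=V_1+V_2$, where
\[
V_2=\frac sn\sum_i\Psi_i\,\E[\zeta_i\zeta_i^T]\,\Psi_i^T=O(1/s).
\]
Each linear combination of this vector is $\sqrt{s/n}$ times the sum of a star array. By \eqref{eq:cum}, its cumulant of order $q\ge3$ is $O((ns)^{1-q/2})$, which tends to zero. The method of moments gives a normal limit along every subsequence on which $V$ converges. Since $\hat t/a=n\sqrt\rho(\hat\theta-\theta)$ and $a\le n^{-1/2}$, \eqref{eq:linear} implies
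\[
(J_0^{-1}VJ_0^{-T})^{-1/2}\,n\sqrt\rho\,(\hat\theta-\theta)\overset d\longrightarrow N(0,I).
\]
By \eqref{eq:info}, $J_0^{-1}VJ_0^{-T}=\mathcal I^{-1}+O(\sqrt\eps)$.

\smallskip\noindent\textbf{STEP 6: the standard errors.}
Since $\eps\ge(\log n)^{-1/3}$, it remains to show that $\hat J-J_0$ and $\hat V-V$ are $\Ot(n^{-1/2})$. For $\hat J=\dot\Lambda_{\hat t}(\hat v,\hat v)$, this follows from Step 4.

In the first term of \eqref{eq:Vhat}, replacing $A_{ij}$ by $P_{ij}$ costs $O_p((n^2\rho)^{-1/2})=O_p(a)$. Next, $\hat P_{ij}-P_{ij}=\rho\lambda\,\hat v_i^T\bar M_{ij}(\hat t)\hat v_j$. Its average absolute value is at most
\[
C\rho\lambda(\|\hat v-e\|_1+|\hat t|)=O_p(\rho\lambda/s+a)=O_p(n^{-1/2}),
\]
because $\rho\lambda/s=1/(n\lambda)$. Since $\max|\hat P_{ij}|/\rho=\Ot(1)$, the first term is $V_1+\Ot(n^{-1/2})$.

Because $\Omega(\hat v_i)\one=0$, the second term of \eqref{eq:Vhat} equals
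\[
\frac sn\sum_i\bar\Psi_i\Omega(\hat v_i)\bar\Psi_i^T,\qquad\bar\Psi_i=\frac1n\sum_j\psi_{ij}(\bar M_{ij}(\hat t)\hat v_j)^T .
\]
The $\bar\Psi_i$ are bounded, and $\|\bar\Psi-\Psi\|_2=O_p(a)$ by \eqref{eq:avg}. By \eqref{eq:ybounds}, replacing $\hat v$ by $v^*$ inside $\Omega$ costs $\Ot(s\cdot a/\sqrt s)=\Ot(n^{-1/2})$. Since $\Omega(e_i)=0$,
\[
\Omega(v_i^*)=\zeta_i\zeta_i^T+\{e_i\zeta_i^T+\zeta_ie_i^T-\diag(\zeta_i)\}.
\]
Thus $s\max_i|\Omega(v_i^*)|=\Ot(1)$, and replacing $\bar\Psi$ by $\Psi$ costs $\Ot(a)$. The part in braces then contributes a centered term with variance $O(s^2n^{-2}\cdot ns^{-2})=O(1/n)$. The part $\zeta_i\zeta_i^T$ contributes a term with mean $V_2$. By \eqref{eq:cum} with $q=4$ and the orthogonality of the $\zeta_i$, its entries have variance at most $Cs^2n^{-2}(ns^{-3}+ns^{-4})\le C/n$. This completes the proof. \qed

\subsection{Proof of PROPOSITION \ref{prop:iid}}\label{app:iid}
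Constants may now depend on $f$, $c_0$ and the law of $(\tau_i,Z_i)$. Statements about the sample hold almost surely for all large $n$. Let $E_0$ be the set of $b$ for which $b^Tf$ is almost everywhere constant on products of cells of some finite partition. This is a linear subspace. Refining the partitions of a basis gives one partition that serves for all of $E_0$; say it has $q$ cells of positive probability.

\smallskip\noindent\textbf{STEP 1: discrete directions.}
Each of the $Kq$ combinations of a block and a cell contains at least $cn$ nodes. This is the only property of the sample used in this step. For $b\in E_0$, the row of $B_\tau+x^Tb$ for block $k$ and cell $\alpha$ is described by a vector $r_k+\gamma_\alpha\in\mathbb R^{Kq}$, where $r_k$ comes from $B$ and $\gamma_\alpha$ from $b^Tf$.

Since $\operatorname{Var}(b^Tf)\ge c|b|^2$, two values of $b^Tf$ differ by at least $c|b|$. By symmetry of $f$, there are then cells $\alpha,\alpha'$ for which $w=\gamma_{\alpha'}-\gamma_\alpha$ has $|w|\ge c|b|$. Choose $k^*$ to maximize $r_k^Tw$. Then $|r_{k^*}+w-r_k|\ge|w|$ for every $k$. The $K+1$ groups $(1,\alpha),\dots,(K,\alpha),(k^*,\alpha')$ are therefore pairwise $c\min\{|b|,\lambda\}$-separated when $b\neq0$. Lemma~\ref{lem:rows} proves (A3) for $b\in E_0$.

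\smallskip\noindent\textbf{STEP 2: the other directions.}
Let $b\perp E_0$ be a unit vector. The random element $b^Tf(Z_1,\cdot)$ of $L^2$ has infinite support, since otherwise symmetry would put $b$ in $E_0$. Small balls around $K^2q+1$ support points each contain at least $c(b)n$ nodes. Apply Hoeffding's inequality conditionally on each pair $(Z_i,Z_{i'})$, followed by the Borel--Cantelli lemma. This shows that rows of $x^Tb$ from different balls are $c(b)$-separated.

By Lemma~\ref{lem:rows}, the distance from $x^Tb$ to the $K^2q$-block arrays is bounded below by a positive nonrandom constant. This distance is homogeneous in $b$ and Lipschitz in $b$ uniformly in $n$. A finite cover of the unit sphere shows that it is at least $c|b|$ for all $b\perp E_0$.

\smallskip\noindent\textbf{STEP 3: combine the directions.}
Write $b=b_0+b_1$ with $b_0\in E_0$ and $b_1\perp E_0$. Let $d=\|B_\tau+x^Tb-G\|$, where $G$ is a $K$-block array. Since $G-B_\tau-x^Tb_0$ is a $K^2q$-block array, Step 2 gives $d\ge c|b_1|$. Step 1 gives $d+C|b_1|\ge c\min\{|b_0|,\lambda\}$. Hence $\min\{|b|,\lambda\}\le Cd$, which is (A3). Condition (A2) follows from the law of large numbers. \qed

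\subsection{Proof of THEOREM \ref{thm:lower}}\label{app:lower}
By Step 1 of the preceding proof, the models below satisfy (A1)--(A3) with an absolute $R$ whenever each combination of block and covariate value has at least $n/10$ nodes.

\smallskip\noindent\textbf{Part (a).}
Draw the $Z_i\in\{0,1\}$ and $\tau_i\in\{-1,1\}$ independently and uniformly. Put $B_{k\ell}=k\ell\lambda/2$, and let $\beta(\lambda)\in[1,2]$ solve
\[
2\sinh\beta-\cosh\beta=\cosh(\lambda/2).
\]
The mean value theorem gives $\beta(\lambda)-\beta(\lambda/2)\ge c\lambda^2$. For the logistic link,
\[
\frac{h(u+\lambda/2)+h(u-\lambda/2)}2=\frac12+\frac{\sinh u}{2\{\cosh u+\cosh(\lambda/2)\}} .
\]
Thus $P_{ij}=q_{ij}+\rho d_{ij}\tau_i\tau_j$, where $q_{ij}=\rho(1/2+x_{ij}/4)$ does not depend on $\lambda$, and $0\le d_{ij}\le\lambda/8$.

Given $Z$, let $\mathbb Q$ be the law of independent Bernoulli$(q_{ij})$ links. Let $\mathcal L$ be the likelihood ratio with respect to $\mathbb Q$ of the law of $A$, averaged over $\tau$. With independent uniform signs $\sigma_i$,
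\[
\E_{\mathbb Q}\mathcal L^2=\E\prod_{i<j}(1+\chi_{ij}\sigma_i\sigma_j),\qquad
0\le\chi_{ij}=\frac{\rho^2d_{ij}^2}{q_{ij}(1-q_{ij})}\le\frac{\rho\lambda^2}{12}\le\frac1{12n}.
\]
The expectation is a polynomial in the $\chi_{ij}$ with nonnegative coefficients. It is therefore at most
\[
\E\exp\Bigl\{\frac{(\sum_i\sigma_i)^2}{24n}\Bigr\}\le(11/12)^{-1/2}.
\]
The total variation distance to $\mathbb Q$ is at most $\frac12(\E_{\mathbb Q}\mathcal L^2-1)^{1/2}<1/6$. The same holds with $\lambda/2$ in place of $\lambda$, so the two laws of $(A,Z)$ are within $1/3$ of each other. Under one of them, $\check\beta$ errs by at least half of $\beta(\lambda)-\beta(\lambda/2)$ with probability at least $1/3$. Discarding the draws of $(\tau,Z)$ in which some combination has fewer than $n/10$ nodes costs $o(1)$. Some remaining draw gives the required model.

\smallskip\noindent\textbf{Part (b).}
Suppose that such an estimator exists. Let $n$ be a multiple of $8$, and take $\beta=0$, $B=\lambda I_2$ and blocks of equal size. Set $Z_i=1$ for one half of block $1$ and three quarters of block $2$. Call this law $\Prob_0$, and put
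\[
T_n=n\sqrt\rho\,\check\beta,\qquad
S_n=\frac1{n\sqrt\rho}\sum_{i<j}\omega(\eta_{ij})D_{ij}(A_{ij}-P_{ij}),\qquad
\Xi_n=[\mathcal I^{-1}S_n]_1 .
\]
Pass to a subsequence on which $\mathcal I$ converges and $(T_n,S_n)\to(T,S)$ in law. Since $n^2\rho\to\infty$, the limit $S$ is $N(0,\mathcal I)$. By Taylor expansion, the log likelihood ratio of $\theta+u/(n\sqrt\rho)$ to $\theta$ is $u^TS_n-u^T\mathcal Iu/2+o_p(1)$. These alternatives have contrast $(1+o(1))\lambda$, so under them $T_n\to N(u_1,\Sigma^*)$.

Le Cam's third lemma \citep[Theorem 6.6]{vdV} identifies this limit as the law of $T$ weighted by the limiting likelihood ratio. Hence $\E[T\exp(u^TS-u^T\mathcal Iu/2)]=u_1$ for all $u$. Differentiating at zero gives $\E[T\Xi]=\Sigma^*$, where $\Xi=[\mathcal I^{-1}S]_1$. Since $\E T^2=\E\Xi^2=\Sigma^*$, we conclude that $T_n-\Xi_n\to0$ in $\Prob_0$-probability.

Now choose a uniformly random set $H$ of $\lfloor\sqrt n\rfloor$ nodes among the $n/4$ nodes with $\tau_i=Z_i=1$, and move it to block $2$. Let $\Prob_1$ be the resulting mixture, and keep $\Xi_n$ as the same function of $A$. For independent copies $H,H'$, at most $n|H\cap H'|+n$ link probabilities are changed by both, each by $O(\rho\lambda)$. Therefore
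\[
\E_0\Bigl(\frac{d\Prob_1}{d\Prob_0}\Bigr)^2\le\E\exp\{Cs(|H\cap H'|+1)\}=O(1).
\]
Here $|H\cap H'|$ is hypergeometric with mean at most $4$, and its exponential moments are bounded by those of the corresponding binomial \citep[Theorem 4]{Hoe}. It follows that $T_n-\Xi_n\to0$ in $\Prob_1$-probability. The assumed limit holds along every sequence of sets $H$, and hence under $\Prob_1$. So $\Xi_n\to N(0,\Sigma^*)$ under $\Prob_1$.

On the other hand, let $\bar x_{k\ell}$ be the mean of $x_{ij}$ over the pairs joining the original blocks $k$ and $\ell$. Since $\beta=0$,
\[
\Xi_n=\frac{\Sigma_n^*}{n\sqrt\rho}\sum_{i<j}\omega(B_{\tau_i\tau_j})(x_{ij}-\bar x_{\tau_i\tau_j})(A_{ij}-P_{ij}),
\]
with $\bar x_{12}=1/2$ and $\bar x_{11}=1/2+O(1/n)$. For $i\in H$, the centered covariates sum to $n/8$ over block $2$ and to $O(\sqrt n)$ over the unmoved part of block $1$. Thus
\[
\E_1\Xi_n=\frac{\Sigma_n^*\lfloor\sqrt n\rfloor}{n\sqrt\rho}\,\rho\{h(\lambda)-h(0)\}\Bigl\{\frac{\omega(0)n}8+O(\sqrt n)\Bigr\},
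\]
which lies between $c\sqrt s$ and $C\sqrt s$. The variance of $\Xi_n$ under $\Prob_1$ is bounded, so $\Xi_n$ is uniformly integrable. Its limit cannot have mean zero, a contradiction. \qed

\end{document}
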